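# Lower Bounds for Finding Reliable Level Sets when the Perturbed Inputs Are Not Recorded

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine setting is reliable if the output stays below a threshold with high probability despite random perturbation of the input. Iwazaki, Inatsu and Takeuchi (2019) identify the reliable settings with tolerance $\epsilon$ and confidence $1-\delta$ under a Gaussian process prior. Their method reads the perturbed input of every test. We show that their guarantee cannot be extended to unrecorded inputs at polynomial cost, even when the prior is correct.

We consider a fixed finite set of candidates, Gaussian output noise and bounded, piecewise continuous input densities. For a Matérn prior of any smoothness $\nu$ in any dimension $d$, every algorithm needs $\exp(\max\{\epsilon,\delta\}^{-1/\kappa+o(1)})$ tests, with an explicit $\kappa=\kappa(\nu,d)$. The exponent is exact for estimating the reliabilities at a small fixed $\delta$, provided that the densities are smooth when $\nu\ge 2d/(d+1)$. For the Gaussian kernel and $d\ge2$, the misclassification probability, averaged over the two thresholds, decays more slowly than every power of the number of tests.

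## 1 Introduction

Operational tests of a machine are costly, and the condition that the machine actually experiences differs at random from the one requested. Iwazaki et al. (2019) modeled this situation as *Input Uncertain Reliable Level Set Estimation (IU-rLSE)*. Requesting $x$ produces a random input $S(x)$, and the task is to decide for each $x$ whether the reliability $p_x^*=\mathrm P(f(S(x))\le h\mid f)$ exceeds $\alpha$. Under a Gaussian process (GP) prior on $f$, they proved that their algorithm has loss at most $\epsilon$ with probability at least $1-\delta$. They also proved that it terminates almost surely under regularity conditions.

Their posterior is computed from the realized inputs. An input that is hard to control may also be hard to measure, and the definition of $p_x^*$ suggests that measuring it is unnecessary: the reliability depends only on the law of $f(S(x))$, which every test samples. Without output noise, counting the successful tests estimates $p_x^*$ at the rate $n^{-1/2}$. With output noise and recorded inputs, the cost is again polynomial (Lemma 2.1).

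In this paper, we study the remaining case, with noisy outputs and unrecorded inputs. The theorems of Iwazaki et al. are not contradicted. We show how much they rely on the recorded inputs.

**Related Work.** Iwazaki et al. (2020) and Inatsu et al. (2021) bounded the number of tests for probability threshold measures when the uncertain variable can be set during testing. Inatsu et al. (2019) studied ordinary level sets with perturbed but recorded inputs. Uncertain locations appear in kriging (Cressie and Kornak, 2003) and in Bayesian optimization (Oliveira et al., 2019), where the targets are linear in $f$.

Our problem is a form of Gaussian deconvolution, whose logarithmic worst-case rates are classical (Carroll and Hall, 1988; Fan, 1991; see Hall and Lahiri, 2008, for distribution functions). The closest result is the minimax rate $\log\log n/\log n$ of Rigollet and Weed (2019) for uncoupled isotonic regression. These lower bounds use specially constructed alternatives, which a given GP prior need not charge. They do not bound the prior-averaged error controlled in IU-rLSE, and we know of no earlier lower bound for that error with unrecorded inputs.

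We borrow several techniques. Moment matching and Hermite polynomial estimators come from Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2020). The Fourier and local nondeterminism methods for occupation measures are due to Berman (1969, 1973). Lemma C.2 adapts Talagrand's covering method for polarity, as developed by Dalang et al. (2017); see also Hakiki et al. (2026). Appendix D uses a function that rises slowly along a long arc, in the spirit of Whitney (1935).

**Contribution.** Under the model of Section 2, we obtain the following.

- For every Matérn prior, every $h$ and every $\alpha$, we prove an exponential lower bound on the cost of IU-rLSE. It covers all acquisition functions and stopping rules.
- We give an estimator of the reliabilities that attains the same exponent, assuming smooth input densities when $\nu\ge2d/(d+1)$. For smaller $\nu$, it also attains the optimal misclassification exponent for almost every $\alpha$.
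- For the Gaussian kernel and $d\ge2$, we exclude every polynomial rate on average over $h$ and $\alpha$.

## 2 Preliminaries

Let $\mathcal D=[0,1]^d$, and let $\mathcal X\subset\mathcal D$ be a fixed finite set. For $x\in\mathcal X$, the input $S(x)$ has a known density $g_x$ on $\mathcal D$. We always assume that these densities are bounded and are continuous on an open set $\mathcal D^\circ\subset(0,1)^d$ of full measure. This covers uniform perturbations and truncated normal or gamma perturbations.

A test at $x$ returns only
$$y=f(S(x))+\varrho,\qquad \varrho\sim\mathcal N(0,\sigma^2),$$
where $\sigma>0$ is known and $S(x),\varrho$ are drawn independently for each test. An algorithm may choose its tests adaptively and at random. Finally, it labels each $x$ as reliable or unreliable. For $h\in\mathbb R$ and $\alpha\in(0,1)$, the reliability and the loss of Iwazaki et al. (2019) are
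$$p_x^*=\int \mathbf 1[f(s)\le h]\,g_x(s)\,ds,\qquad e_\alpha(x)=\begin{cases}(\alpha-p_x^*)_+&\text{if $x$ is labeled reliable},\\ (p_x^*-\alpha)_+&\text{otherwise}.\end{cases}$$

All probabilities include the prior on $f$. Define
$$R_n(\alpha,\epsilon)=\inf\ \mathrm P\Big(\max_x e_\alpha(x)>\epsilon\Big),$$
where the infimum is over algorithms with at most $n$ tests. Let $N^*(\epsilon,\delta)$ be the smallest budget with which an algorithm can output estimates satisfying $\mathrm P(\max_x|\hat p_x-p_x^*|>\epsilon)\le\delta$. This is the cost of simultaneous intervals of half-width $\epsilon$ for the reliabilities.

### 2.1 Gaussian Process

We assume $f\sim\mathcal{GP}(0,\mathcal K)$, and write $\mathbb H$ for the reproducing kernel Hilbert space of $\mathcal K$. The *Matérn kernel* of smoothness $\nu>0$ has spectral density proportional to $(L^{-2}+|\omega|^2)^{-\nu-d/2}$. Its space $\mathbb H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. The *Gaussian kernel* is $\sigma_f^2\exp(-|s-s'|^2/L)$.

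Throughout, $c$ and $C$ are positive constants that may depend on the model but not on $n$.

### 2.2 Recorded Inputs

The following lemma is the baseline for our lower bounds.

**Lemma 2.1.** *For either kernel, if the realized inputs are revealed, then $n$ tests at $x$ give an estimate with $\mathrm E|\hat p_x-p_x^*|\le Cn^{-c}$, uniformly in $h$.*

*Proof.* Partition $\mathcal D$ into cubes of side $l$. On each cube, let $\hat f$ be the average output of the tests that land there, or $0$ if there are none. A cube of mass $\pi$ receives $j$ tests, with $\mathrm E(j+1)^{-1}\le(n\pi)^{-1}$. Since $f$ is Hölder continuous in mean square, a fresh input $S$ satisfies
$$\mathrm E(\hat f(S)-f(S))^2\le C(l^{c}+l^{-d}/n).$$
Also $\mathrm P(|f(S)-h|\le a)\le Ca$. The plug-in estimate therefore has mean error at most $Ca+Ca^{-2}(l^c+l^{-d}/n)$. Take $l$ and $a$ to be suitable powers of $n$. ∎

## 3 Proposed Method

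In this section, we describe the estimator that matches our lower bound. It replaces the indicator in $p_x^*$ by a polynomial and removes the noise from each power of the output.

Fix an even Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\Theta(y)=\int_y^\infty\varphi,\qquad \lambda=\frac{\log n}{(\log\log n)^3},\qquad j_n=\lceil4e\lambda\log\log n\rceil .$$
Test each candidate $\lfloor n/|\mathcal X|\rfloor$ times, and average
$$\sum_{j=0}^{j_n}\frac{\Theta^{(j)}(0)(\lambda\sigma)^j}{j!}\,\mathrm{He}_j\Big(\frac{y-h}{\sigma}\Big)\tag{1}$$
over its outputs $y$. Here $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal law. Let $\hat p_x$ be this average clipped to $[0,1]$, and label $x$ reliable if $\hat p_x>\alpha$. The method is nonadaptive and does not use $\nu$.

## 4 Theoretical Result

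In this section, we present two theorems for Matérn priors and one for the Gaussian kernel. Define
$$\nu_*=\frac{2d}{d+1},\qquad \kappa=\begin{cases}(d+\nu)/(2\nu)&\text{if }0<\nu<1,\\ (d+1)/2&\text{if }1\le\nu<\nu_*,\\ \nu+(d-1)/2&\text{if }\nu\ge\nu_*.\end{cases}$$

**Theorem 4.1.** *Let the prior be Matérn. For every $h\in\mathbb R$, $\alpha\in(0,1)$ and $\kappa'>\kappa$, and all sufficiently large $n$,*
$$R_n\big(\alpha,(\log n)^{-\kappa'}\big)\ge(\log n)^{-\kappa'} .$$
*Consequently, if an algorithm stops after $T$ tests and satisfies $\mathrm P(\max_xe_\alpha(x)\le\epsilon)\ge1-\delta$, then*
$$\mathrm E T\ge\exp\big(\max\{\epsilon,\delta\}^{-1/\kappa+o(1)}\big)\qquad\text{as }\max\{\epsilon,\delta\}\to0 .$$

The proof is given in Appendix B. The data depend on $f$ essentially through $k\asymp\log n/\log\log n$ moments per candidate. These moments can be measured very precisely, so simply counting their digits allows about $k^2\log k$ bits and gives the wrong exponent. The main step, Lemma B.1, shows that the finest fluctuations of the prior mask the moments. Only $O(k\log k)$ bits remain about the fluctuations that decide the label.

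The next theorem shows in which sense $\kappa$ cannot be improved.

**Theorem 4.2.** *Let the prior be Matérn and fix $h$. If $\nu\ge\nu_*$, assume also that each $g_x$ is $C^\infty$ with compact support in $(0,1)^d$.*

1. *There is $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0)$,*
$$N^*(\epsilon,\delta)=\exp\big(\epsilon^{-1/\kappa+o(1)}\big)\qquad\text{as }\epsilon\to0 .$$
2. *If $\nu<\nu_*$, then $R_n(\alpha,0)=(\log n)^{-\kappa+o(1)}$ for almost every $\alpha$.*

The proof is given in Appendix C. For example, the Matérn-$5/2$ prior in two dimensions has cost $\exp(\epsilon^{-1/3+o(1)})$.

The dependence on smoothness is not monotone. Up to $\nu=1$, a smoother prior makes estimation harder. For $d\ge2$, the exponent is then constant until $\nu_*$, where it jumps by $(d-1)/(d+1)$. For $1<\nu<\nu_*$, the error comes from many small, nearly flat patches at height $h$. From $\nu_*$ on, the gradient almost surely does not vanish at that height.

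The last theorem concerns the kernel used in the experiments of Iwazaki et al. (2019). We write $R_n^h$ to display the output threshold.

**Theorem 4.3.** *Let the kernel be Gaussian and $d\ge2$. For every bounded interval $J$ of positive length, every $b>0$ and all sufficiently large $n$,*
$$\int_J\int_0^1R_n^h(\alpha,n^{-b})\,d\alpha\,dh\ge n^{-b}.$$

The proof, given in Appendix D, establishes the bound for a measurable minorant of $R_n^h$. Thus no budget polynomial in $1/\epsilon$ and $1/\delta$ suffices uniformly over $h\in J$ and $\alpha$. With recorded inputs, such a budget exists by Lemma 2.1.

## 5 Conclusion

We studied IU-rLSE for a fixed finite candidate set with noisy outputs. Under Matérn priors, recording the realized inputs makes the difference between polynomial and exponential cost. Three questions remain open: the exact misclassification exponent for $\nu\ge\nu_*$, where our matching upper bound concerns estimation only; the exact rate for the Gaussian kernel; and whether that rate is polynomial for $d=1$.

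## A Preparation of the Proofs

All statements below are for sufficiently large $n$. We use the Cameron–Martin theorem, Anderson's inequality and the support theorem for Gaussian measures in their standard forms (Bogachev, 1998).

A *table* consists of $n$ independent outputs at every candidate. Any algorithm with at most $n$ tests can be run from a table, so it suffices to prove lower bounds for decisions based on one. Put
$$k=\lceil8\log n/\log\log n\rceil .$$

**Lemma A.1.** *Fix $K$. Suppose that $|f|,|\bar f|\le K$ on $\mathcal D$, and that $|\int (f^j-\bar f^j)g_x|\le n^{-3}$ for all $j\le k$ and all $x$. Then the laws of their tables are within $1/n$ in total variation.*

*Proof.* Relative to $\mathcal N(0,\sigma^2)$, an output at $x$ has density $\sum_j(\int f^jg_x)\sigma^{-j}\mathrm{He}_j(y/\sigma)/j!$. The Gaussian $L^1$ norm of $\mathrm{He}_j$ is at most $\sqrt{j!}$, and $\sqrt{k!}=n^{4+o(1)}$. Hence the two output laws differ by at most
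$$Cn^{-3}+2\sum_{j>k}(K/\sigma)^j/\sqrt{j!}=O(n^{-3}).$$
Sum over the $n|\mathcal X|$ entries. ∎

**Lemma A.2.** *Let $\Xi$ be a $C^1$ map from a box in $\mathbb R^N$ to $\mathbb R^N$. Suppose that each column of $D\Xi-\mathrm{Id}$ has $\ell^1$ norm at most $1/2$. Then $\Xi$ sends a measure with density at most $a$ to one with density at most $2^Na$.*

*Proof.* The map $\Xi-\mathrm{Id}$ is a contraction in $\ell^1$, so $\Xi$ is injective. Every eigenvalue of $D\Xi$ has modulus at least $1/2$. Apply the change of variables formula. ∎

**Lemma A.3.** *Suppose that finitely many $e_j\in\mathbb H$ satisfy $\|\sum a_je_j\|_{\mathbb H}^2\le\frac12\sum a_j^2$ for all $(a_j)$. Then the prior can be realized as $G+\sum\xi_je_j$. Here the $\xi_j$ are independent standard normal variables, and $G$ is an independent centered GP with covariance between $\mathcal K/2$ and $\mathcal K$.*

*Proof.* By duality, $\sum\langle v,e_j\rangle_{\mathbb H}^2\le\frac12\|v\|_{\mathbb H}^2$. Thus $\mathcal K-\sum e_j\otimes e_j\succeq\mathcal K/2$, and we take this kernel for $G$. ∎

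For the Matérn kernel, $f$ and every such $G$ have the following properties, with uniform constants.

- **(M1)** $\mathrm E\|G\|_{C^\mu(\mathcal D)}\le C_\mu$ for $\mu<\nu$.
- **(M2)** Let $0<l\le\sqrt d$. Given the values and gradients at finitely many points at distance at least $l$ from $s$, the vector $(l^{-\nu}G(s),l^{1-\nu}\nabla G(s))$ has covariance at least $c\,\mathrm{Id}$. Gradients are omitted if $\nu\le1$.

Property (M1) is the usual Matérn regularity, transferred to $G$ by Jensen's inequality. For (M2), every linear combination $\mathcal L$ of values and derivatives satisfies
$$\mathrm{Var}(\mathcal LG)\ge(\mathcal Lv)^2/(2\|v\|_{\mathbb H}^2).\tag{2}$$
Take $v=l^\nu v_0((\cdot-s)/l)$, where $v_0$ is smooth, supported in the open unit ball, and has a prescribed value and gradient at $0$. By scaling, $\|v\|_{\mathbb H}\le C$.

## B Proof of Theorem 4.1

Fix one candidate, with density $g$ and reliability $p$. Write $|E|$ for Lebesgue measure and $|E|_g=\int_Eg$.

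### B.1 A shifted prior

**Cubes.** Choose a basis $\gamma_1,\dots,\gamma_r$ of the span of the $g_x$ on $\mathcal D^\circ$, and points $z_1,\dots,z_r\in\mathcal D^\circ$, such that $\gamma_{a'}(z_a)=\delta_{aa'}$. Choose two further points $z_0,z_*\in\mathcal D^\circ$ where $g>0$.

Let $B_*\subset\mathcal D^\circ$ be a closed cube centered at $z_*$ that misses the other points and has $|B_*|_g<\min\{\alpha,1-\alpha\}/2$. Take a smooth $u\ge0$ supported in $B_*$, with $u(z_*)>0$ and $|\nabla u|\le1/2$. When $\zeta$ moves from $0$ to $1$ or to $-1$, the mass
$$|\{s\in B_*:(s-z_*)_1+\zeta u(s)\le0\}|_g$$
changes by a positive amount. Let $m_0$ be the smaller of the two changes.

Let $B_0$ be the closed cube of half-side $\rho$ about $z_0$. For $1\le a\le r$, let $B_a$ be the closed cube of half-side $4\rho$ about $z_a$. Take $\rho$ so small that all the cubes are disjoint and lie in $\mathcal D^\circ$, and
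$$\sum_{a=0}^r|B_a|_g<\frac{m_0}8,\qquad\inf_{B_0}g>0,\qquad|\gamma_{a'}-\delta_{aa'}|\le\frac1{4r}\ \text{ on }B_a\quad(1\le a\le r).\tag{3}$$

Choose a smooth $\phi$ equal to $(s-z_a)_1$ on $B_a$ for $a\in\{0,\dots,r,*\}$, except that $\phi=0$ on $B_0$ if $\nu<\nu_*$. We also require
$$\alpha-m_0/4\le|\{\phi<0\}|_g\le|\{\phi\le0\}|_g\le\alpha+m_0/4 .$$
This is possible because the cubes have total mass below $\min\{\alpha,1-\alpha\}$. Assign the values $\pm1$ to two suitable parts of their complement, and smooth on a set of small mass.

**Two scales.** Fix a small $\eta>0$, with $\eta<\nu-1$ if $\nu>1$. Put $\mu=\nu-\eta$ if $\nu<\nu_*$ or $\nu=1$, and $\mu=1$ otherwise. Set
$$w=k^{-1-\eta},\qquad\ell\asymp k^{-(1+2\eta)/\mu},\qquad\ell'\asymp k^{-(\kappa+5)/\min\{\mu,1\}} .$$
Partition $B_0$ into *coarse cells* of side $\ell$, and $B_1,\dots,B_r$ into *fine cells* of side $\ell'$.

Fix an integer $j_0>\nu+d/2$. Let $\psi(y)=\prod_i(4y_i(1-y_i))^{j_0}$ on the unit cube and $\psi=0$ elsewhere. For a cell $Q$ of side $l$, let $e_Q$ be $c_0l^\nu$ times the copy of $\psi$ rescaled to $Q$. At either scale, disjointness of supports gives
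$$\Big\|\sum a_Qe_Q\Big\|_{H^j}^2\le Cc_0^2\,l^{2\nu+d-2j}\sum a_Q^2\qquad(j=0,\ j_0).$$
Interpolating to the order $\nu+d/2$ shows that Lemma A.3 applies to both scales together, for a small $c_0$ independent of $n$ and $\eta$. We obtain the representation $G+\sum\xi_Qe_Q$.

**The shift.** Let $\|G\|_*$ be the supremum norm on $\mathcal D$ if $\nu\le1$, and the $C^1$ norm otherwise. Choose $K$ with $\mathrm P(\|G\|_*>K)\le c_1/2$. Here $c_1=1$ if $\nu\ge\nu_*$. Otherwise $c_1$ is the constant in (6) below, which does not depend on $K$, $\eta$ or the next constant $A$.

Choose $A\ge\max\{(K+2)/\rho,\ 2K+2\}$ so large that every $v$ with $|v|\le K+2$ satisfies
$$|\{A(\phi+u)+v\le0\}|_g<\alpha<|\{A(\phi-u)+v\le0\}|_g.\tag{4}$$
This is possible by the definitions of $m_0$ and $\phi$. Let $t,\zeta$ be uniform on $[-1,1]$, independent of each other and of everything else. Put
$$F_0=G+A\phi,\qquad F=F_0+\sum\xi_Qe_Q,\qquad\tilde f=F+A\zeta u+h-t .$$
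Until the last step of the proof, the true function is $\tilde f$. Thus $p=|\{F+A\zeta u\le t\}|_g$.

**Signal and mask.** On coarse cells, write $\xi_Q=b_Q|\xi_Q|$. Call a coarse cell a *signal cell* if $F_0$ oscillates by at most $w/2$ on it. On fine cells, write $\xi_Q=V_QU_Q$, where $V_Q$ has the $\chi_3$ law and $U_Q$ is independent and uniform on $[-1,1]$.

Let $t_1,\dots,t_k$ be the Chebyshev nodes of $\mathcal I=[-2A\rho,2A\rho]$. They are at least $ck^{-2}$ away from each other and from the endpoints. If $\|G\|_*\le K$, then $F_0(B_a)\supset\mathcal I$ for $1\le a\le r$. For each pair $(a,i)$, choose from $G$ a fine cell $Q_{ai}\subset B_a$ on which $F_0$ takes the value $t_i$. These are the *mask cells*.

Let $\mathcal E$ be the event that

- $\|G\|_*\le K$ and $\|G\|_{C^\mu}\le\log k$;
- all coarse $|\xi_Q|$ and all $V_Q$ are at most $\log k$;
- $V_Q\ge1/k$ on the mask cells.

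The number of cells is polynomial in $k$, and $\mathrm P(V_Q<1/k)=O(k^{-3})$. Hence $\mathcal E$ differs from $\{\|G\|_*\le K\}$ by probability $o(1)$.

On $\mathcal E$, for all values of the signs and the uniform variables,
$$|F-t_i|\le k^{-4}\quad\text{on }Q_{ai}.\tag{5}$$
In particular, the mask cells are distinct. Moreover, $F$ takes values in $\mathcal I$ on $\Omega=B_0\cup\bigcup Q_{ai}$.

Let $b$ collect the signs of the signal cells, and let $U$ collect the uniform variables of the mask cells. Let $\mathcal G$ consist of $G$ and all remaining cell variables, including the coarse magnitudes and the $V_Q$. Then $\mathcal E$ is determined by $\mathcal G$. Given $\mathcal G$, the coordinates of $(b,U)$ are independent and uniform.

### B.2 The moments carry little information

Let $L_j$ be the Lagrange polynomials for the nodes, and put $P_j(y)=\int_0^yL_j$. Define
$$M=\Big(\int_\Omega P_j(F)\,\gamma_{a'}\Big)_{a'\le r,\ j\le k}.$$
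The polynomials $1,P_1,\dots,P_k$ span all polynomials of degree at most $k$. Hence $(\mathcal G,M,t,\zeta)$ determines $\int\tilde f^jg_x$ for all $j\le k$ and all $x$.

**Lemma B.1.** *For every value of $\mathcal G$ in $\mathcal E$, the mutual information satisfies $\mathrm I(b;M)\le Ck\log k$.*

*Proof.* With the Chebyshev polynomials $T_i$ rescaled to $\mathcal I$,
$$L_j=\frac1k\Big(1+2\sum_{i=1}^{k-1}T_i(t_j)T_i\Big).$$
So $|L_j|\le2$ on $\mathcal I$, and Markov's polynomial inequality gives $|L_j'|\le Ck^2$ there. In particular, $M\in[-C,C]^{rk}$.

Fix $b$. For $Q=Q_{ai}$, put $v_{ai}=V_Q\int e_Q\ge k^{-C}$, and use $v_{ai}U_Q$ as a coordinate. The derivative of $M_{a'j}$ in this coordinate is the average of $L_j(F)\gamma_{a'}$ over $Q_{ai}$ with weight $e_Q$. By (5), $L_j(F)=\delta_{ij}+O(k^{-2})$ on that cell. By (3), each column of the Jacobian differs from the corresponding unit vector by at most $1/4+O(1/k)$ in $\ell^1$.

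Lemma A.2 shows that, given $b$, the density of $M$ is at most $\prod v_{ai}^{-1}\le k^{Ck}$. Its Kullback–Leibler divergence from the uniform law on $[-C,C]^{rk}$ is therefore at most $Ck\log k$. The average of this divergence over $b$ bounds $\mathrm I(b;M)$. ∎

### B.3 The signs move the reliability

For a signal cell, put
$$\Delta_Q(t)=\tfrac12\big|\{s\in Q:F_0-|\xi_Q|e_Q\le t<F_0+|\xi_Q|e_Q\}\big|_g .$$
Let $Z_t=\sum b_Q\Delta_Q(t)$ and $\Sigma_t^2=\sum\Delta_Q(t)^2$, with sums over signal cells.

**Lemma B.2.** *There are $c_2,C_2>0$, independent of $\eta$, such that $\mathrm P(\mathcal E,\ \Sigma_t\ge k^{-\kappa-C_2\eta})\ge c_2$.*

*Proof.* The *core* of a coarse cell is the concentric cube of half its side. On it, $e_Q\ge c_3\ell^\nu$. Let $\mathcal A$ be the set of core points that lie in cells with $|\xi_Q|\ge1$ and satisfy $|F_0-t|<c_3\ell^\nu$. If $1<\nu<\nu_*$, we also require $|\nabla F_0|\le\ell^{\nu-1}$.

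If $\mathcal A$ meets $N\ge1$ cells, all of them signal cells, then the Cauchy–Schwarz inequality gives $\Sigma_t\ge c|\mathcal A|/\sqrt N$.

*Case 1: $\nu<\nu_*$.* Here $F_0=G$ on $B_0$, and $\theta=\nu+d(\nu-1)_+$ is smaller than $d$. The one-point covariances are bounded above and below, so $\mathrm E|\mathcal A|\ge c\ell^\theta$. By (M2),
$$\mathrm E|\mathcal A|^2\le C\ell^{2\theta}\iint_{B_0^2}|s-s'|^{-\theta}\,ds\,ds'\le C\ell^{2\theta}.$$
The Paley–Zygmund inequality gives
$$\mathrm P(|\mathcal A|\ge c\ell^\theta)\ge c_1.\tag{6}$$

On $\mathcal E$, a cell meeting $\mathcal A$ has oscillation at most $C\ell^\mu\log k\le w/2$, so it is a signal cell. At its center, $|G-t|\le C\ell^\mu\log k$, and also $|\nabla G|\le C\ell^{\mu-1}\log k$ if $\nu>1$. Counting such centers in expectation shows that $N\le\ell^{\theta-d-(d+2)\eta}$ on $\mathcal E$, except with probability $o(1)$.

Thus, with probability at least $c_1/2-o(1)$, the event $\mathcal E$ holds and $\Sigma_t\ge\ell^{(d+\theta)/2+O(\eta)}$. Finally, $(d+\theta)/(2\nu)=\kappa$.

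*Case 2: $\nu\ge\nu_*$ and $\nu>1$.* Fix $G$ with $\|G\|_*\le K$. On $B_0$ we have $\partial_1F_0\ge1$ and $|\nabla F_0|\le C$. Hence all coarse cells are signal cells, and $|\mathcal A|\le C\ell^\nu$. The cells meeting $\mathcal A$ lie in $B_0\cap\{|F_0-t|\le C\ell\}$, so $N\le C\ell^{1-d}$.

Since $F_0$ vanishes somewhere in $B_0$, the set $B_0\cap\{|F_0|\le1/2\}$ contains a cube of side $c$. Averaging over $t$ and the $\xi_Q$ gives $\mathrm E[|\mathcal A|\mid G]\ge c\ell^\nu$. Together with the upper bound, this shows that $|\mathcal A|\ge c\ell^\nu$ with conditional probability at least $c$. On that event, $\Sigma_t\ge c\ell^{\nu+(d-1)/2}=c\ell^\kappa$.

*Case 3: $d=\nu=1$.* Fix $G$ satisfying the first condition of $\mathcal E$. All coarse cells are signal cells, and $F_0(B_0)\supset[-1,1]$. Let $\Gamma$ be the set of points of $B_0$ within $\ell^{1+3\eta}$ of a cell endpoint. Then
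$$|F_0(\Gamma)|\le C\ell^{-1+(1+3\eta)(1-\eta)}\log k\to0 .$$
So, for all $t\in[-1,1]$ outside a set of measure $o(1)$, there is $z\in B_0\setminus\Gamma$ with $F_0(z)=t$. Let $Q$ be its cell, chosen from $(G,t)$.

Within distance $\ell^{1+3\eta}/2$ of $z$, we have $e_Q\ge c\ell^{1+3j_0\eta}$. By Hölder continuity, $|F_0-t|<e_Q$ on an interval of length $\ell^{1+O(\eta)}$. With a fixed positive probability $|\xi_Q|\ge1$, and then $\Sigma_t\ge\Delta_Q(t)\ge\ell^{1+O(\eta)}$. This suffices because $\kappa=1$. ∎

### B.4 Placing the reliability near $\alpha$

Put $\epsilon=\frac14k^{-\kappa-C_2\eta}$, taking $\eta<1/C_2$. Let $\bar p(\zeta)$ be the average of $p$ over $b$ when $U=0$. It is determined by $(\mathcal G,t,\zeta)$. The mask cells have total mass $O(k\ell'^d)$, so
$$|p-\bar p(\zeta)+Z_t|\le\epsilon/4 .\tag{7}$$

**Lemma B.3.** *On $\mathcal E$, except for a set of $(\mathcal G,t)$ of probability $o(1)$, the set $\{\zeta\in[-1,1]:|\bar p(\zeta)-\alpha|\le\epsilon/2\}$ has measure at least $\epsilon^{1+\eta}/2$.*

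*Proof.* The function $\bar p$ is nonincreasing, and $\bar p(1)<\alpha<\bar p(-1)$ by (4). It suffices to show that it varies by at most $\epsilon/2$ on every interval of length $\tau=\epsilon^{1+\eta}$. It depends on $\zeta$ only through the term $|\{s\in B_*:F_0+A\zeta u\le t\}|_g$.

If $\nu>1$, then $\partial_1(F_0+A\zeta u)\ge A/2-K\ge1$ on $B_*$. Hence $\bar p$ is $C$-Lipschitz, which proves the claim.

If $\nu\le1$, put $X_\zeta=|\{s\in B_*:|F_0+A\zeta u-t|\le C\tau\}|$. Successive conditioning with (M2) gives, for every integer $j\ge1$,
$$\mathrm EX_\zeta^j\le C_j\Big(\int_{|s|\le\sqrt d}\min\{1,\tau|s|^{-\nu}\}\,ds\Big)^j\le C_j\big(\tau\log(1/\tau)\big)^j .$$
Take $j$ large and use a union bound over a grid of mesh $\tau$. With probability $1-o(1)$, all grid values satisfy $X_\zeta\le\epsilon/(2\|g\|_\infty)$. This bounds the variation as required. ∎

### B.5 Completion of the proof

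Fix $\mathcal G$ in $\mathcal E$. Each $\Delta_Q$ is supported in an interval of length less than $w$, because $2|\xi_Q|\|e_Q\|_\infty<w/2$. For any $t_0$, the variables $Z_{t_0+jw}$, $j\in\mathbb Z$, therefore involve disjoint sets of signs and are independent. It follows that $\sum_j\mathrm I(Z_{t_0+jw};M)\le\mathrm I(b;M)$. Integrating over $t_0\in[0,w]$ and using Lemma B.1,
$$\int\mathrm I(Z_t;M)\,dt\le Cwk\log k\to0 .\tag{8}$$

Given $(\mathcal G,t)$, the variable $Z_t$ is symmetric and has fourth moment at most $3\Sigma_t^4$. By Paley–Zygmund, each event $\{\pm Z_t\ge\Sigma_t/2\}$ has conditional probability at least $3/32$. By (8) and Pinsker's inequality, conditioning also on $M$ changes these probabilities by $o(1)$ in probability.

Lemmas B.2 and B.3 now give an event $\mathcal E'\subset\mathcal E$, determined by $(\mathcal G,M,t)$, of probability at least $c_2/2$. On it, the conclusion of Lemma B.3 holds and
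$$\mathrm P(\pm Z_t\ge2\epsilon\mid\mathcal G,M,t,\zeta)\ge1/16\quad\text{for both signs}.\tag{9}$$

On $\mathcal E$, generate the table from a conditionally independent copy of $(b,U)$ given $(\mathcal G,M)$, keeping $t$ and $\zeta$. The first $k$ moments are unchanged. By Lemma A.1, every failure probability changes by at most $1/n$. After this replacement, the decision is conditionally independent of $(b,U)$ given $(\mathcal G,M,t,\zeta)$.

By (7) and (9), on $\mathcal E'$ any estimate errs by more than $\epsilon$ with conditional probability at least $1/16$. If also $|\bar p(\zeta)-\alpha|\le\epsilon/2$, then both $p>\alpha+\epsilon$ and $p<\alpha-\epsilon$ have conditional probability at least $1/16$. Thus, under the shifted prior,
$$\tilde{\mathrm P}(|\hat p-p|>\epsilon)\ge c_2/64,\qquad\tilde{\mathrm P}(e_\alpha>\epsilon)\ge c\epsilon^{1+\eta}.\tag{10}$$

It remains to remove the shift. On $\mathcal D$, the function $\tilde f$ is a draw from the original prior plus an independent element of $\mathbb H$. The norm of that element is bounded independently of $n$ and $\eta$. By the Cameron–Martin formula, the density of the shifted prior is bounded in $L^q$ for every finite $q$. Hölder's inequality gives $\tilde{\mathrm P}(E)\le C_q\mathrm P(E)^{1-1/q}$ for every event $E$ concerning the function and the decision.

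Taking $\eta$ small and $q$ large in (10) proves the bound on $R_n$. Taking $q=2$ gives a constant $\delta_0>0$ such that, for every $\kappa'>\kappa$, all large $n$ and every estimate,
$$\mathrm P\big(|\hat p-p|>(\log n)^{-\kappa'}\big)\ge\delta_0.\tag{11}$$

Finally, put $a=\max\{\epsilon,\delta\}$ for the parameters in the theorem. Truncate the algorithm at $n=\lfloor\exp((2a)^{-1/\kappa'})\rfloor$ tests. The bound on $R_n$ gives $\delta+\mathrm P(T>n)\ge2a$, so $\mathrm ET\ge an$. Let $\kappa'\downarrow\kappa$. ∎

## C Proof of Theorem 4.2

The lower bounds follow from (11) and Theorem 4.1. We prove the upper bounds for the estimator of Section 3, again for one candidate.

### C.1 Reduction to the bias

Let $\Psi_\lambda(y)=\mathbf 1[y\le0]-\Theta(\lambda y)$ and $W_\lambda=\int\Psi_\lambda(f-h)\,g$. The function $\Psi_1$ decays faster than every power. The total variation of $\Psi_\lambda$ is finite and independent of $\lambda$, and
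$$|\hat\Psi_\lambda(\omega)|\le|\omega|^{-1}\mathbf 1[|\omega|\ge\lambda].\tag{12}$$

The event $\|f-h\|_\infty\le\log\log n$ fails with probability at most $C\exp(-c(\log\log n)^2)$. Suppose that it holds. Given $f$ and $S$, the mean of (1) is the Taylor polynomial of $\Theta$ of degree $j_n$, evaluated at $\lambda(f(S)-h)$. Since $|\Theta^{(j)}|\le C2^j$, the Taylor remainder is at most $C2^{-j_n}$.

For a standard normal $Z$, we have $\mathrm{He}_j(y)=\mathrm E(y+iZ)^j$. This bounds the second moment of (1) by $\exp(Cj_n\log j_n)=n^{o(1)}$. Consequently,
$$|\hat p-p|\le|W_\lambda|+\varepsilon_n,\qquad\mathrm E\varepsilon_n=O(\lambda^{-B})\ \text{ for every }B .\tag{13}$$

### C.2 Rough priors

**Lemma C.1.** $\mathrm EW_\lambda^2\le C\lambda^{-1-d/\min\{\nu,1\}}$.

*Proof.* For $s\ne s'$, put $l=|s-s'|^{\min\{\nu,1\}}$. Then $\mathrm{Var}(f(s)-f(s'))\ge cl^2$. This follows from (M2) if $\nu\le1$, and otherwise from (2) with $v$ linear on $\mathcal D$. Taking $v$ constant on $\mathcal D$ gives $\mathrm{Var}(f(s)+f(s'))\ge c$. The sum and the difference are independent, so
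$$\mathrm{Var}(\omega f(s)+\omega'f(s'))\ge c\big((\omega+\omega')^2+l^2\omega^2\big).$$
Use Parseval's identity, (12), the bound $2|\omega\omega'|^{-1}\le\omega^{-2}+\omega'^{-2}$, and symmetry in $\omega,\omega'$. We obtain
$$\big|\mathrm E\,\Psi_\lambda(f(s)-h)\Psi_\lambda(f(s')-h)\big|\le C\int_{|\omega|\ge\lambda}\omega^{-2}e^{-cl^2\omega^2}d\omega\le C\lambda^{-1}e^{-cl^2\lambda^2}.$$
Integrate against the bounded function $g(s)g(s')$. ∎

If $\nu<\nu_*$ or $d=\nu=1$, this lemma and (13) give
$$\sum_x\mathrm E|\hat p_x-p_x^*|\le C\lambda^{-\kappa}.$$
This proves part 1 in these cases.

For part 2, let $\pi_n(\alpha)$ be the probability that our labels have positive loss. This requires $\alpha$ to lie between some $\hat p_x$ and $p_x^*$, so $\int_0^1\pi_n\le C\lambda^{-\kappa}$. Put $n_j=\lceil\exp2^j\rceil$. The series $\sum_jj^{-2}\lambda(n_j)^\kappa\pi_{n_j}(\alpha)$ is integrable in $\alpha$, hence finite almost everywhere. Since $R_n$ is nonincreasing in $n$, part 2 follows.

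### C.3 Smooth priors

It remains to prove part 1 when $\nu\ge\nu_*$ and $\nu>1$. We assume this in the next two lemmas.

**Lemma C.2.** *Almost surely, no $s\in\mathcal D$ has $f(s)=h$ and $\nabla f(s)=0$.*

*Proof.* Let $\mathcal T\subset\mathbb R^{d+1}$ be the set of coefficient vectors of affine functions tangent to $f$ somewhere in $\mathcal D$. We first show that $|\mathcal T|=0$ almost surely.

For a dyadic cube $Q$ of side $l$, let $o_Q$ be the oscillation of $\nabla f$ on $Q$, and put $Y_Q=l^{1-\nu_*}o_Q$. An affine function tangent in $Q$ matches the gradient and the value of $f$ at the center to within $o_Q$ and $Clo_Q$, respectively. So $Q$ contributes at most
$$Cl\,o_Q^{d+1}=C|Q|\,Y_Q^{d+1}$$
to $|\mathcal T|$. If $\nu>\nu_*$, then $Y_Q\to0$ uniformly as $l\to0$ by (M1), and $|\mathcal T|=0$.

Suppose that $\nu=\nu_*\in(1,2)$. The fields $y\mapsto l^{1-\nu}(\nabla f(z+ly)-\nabla f(z))$ have increment variances at most $C|y-y'|^{2\nu-2}$. They form a tight family of centered Gaussian fields on the unit cube, and the $Y_Q$ have uniformly bounded moments. Cover a compact set carrying half the mass by finitely many small balls. Anderson's inequality then gives $\mathrm P(Y_Q\le a)\ge c(a)>0$ for every $a>0$.

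For fixed $s$, the event $\{\liminf_{Q\downarrow s}Y_Q\le a\}$ thus has positive probability. Adding a smooth function to $f$ does not change it. It is therefore a tail event for the expansion of $f$ in a smooth orthonormal basis of $\mathbb H$, and has probability one.

Cover $\mathcal D$ by the maximal cubes of generation at most $j$ with $Y_Q\le a$, together with the remaining cubes of generation $j$. The first family contributes at most $Ca^{d+1}$. The expected volume of the second tends to zero as $j\to\infty$. By Cauchy–Schwarz, so does its expected contribution. Letting $a\to0$ gives $|\mathcal T|=0$.

By Fubini's theorem, some fixed affine function $v$ is almost surely tangent nowhere. Hence $f-v+h$ has the asserted property. Its law on $\mathcal D$ is equivalent to that of $f$ by the Cameron–Martin theorem. ∎

**Lemma C.3.** *If $g$ is smooth and compactly supported in $(0,1)^d$, then $\lambda^{(1-\eta)\kappa}W_\lambda$ is bounded in probability for every $\eta\in(0,1)$.*

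*Proof.* Put $\Lambda=\lambda^{1-\eta}$. Split the spectral density with an even smooth cutoff that equals $1$ for $|\omega|\le\Lambda$ and $0$ for $|\omega|\ge2\Lambda$. This writes $f=f_0+f_1$, with independent low- and high-frequency parts.

The variance of $f_1$ is $\tau^2\asymp\Lambda^{-2\nu}$. Integration by parts in its spectral representation bounds its correlation by $C(1+\Lambda|s-s'|)^{-d-1}$. By (M1) and pointwise convergence, $\|f_1\|_{C^1}\to0$ in probability.

For $|\beta|\ge1$, the spectral density of $\Lambda^{1-|\beta|}\partial^\beta f_0$ is at most $C_\beta|\omega|^2$ times that of $f$. Its Hölder norm of a small fixed order $\theta>0$ is therefore bounded in probability.

Fix an integer $j>\kappa/\eta$. By Lemma C.2, for small $a$ and large $K$, the following holds with probability arbitrarily close to one for all large $\lambda$:
$$|f_0-h|+|\nabla f_0|\ge4a\ \text{ on }\mathcal D,\qquad\|\partial^\beta f_0\|_{C^\theta}\le K\Lambda^{|\beta|-1}\quad(1\le|\beta|\le j+1).$$
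We condition on such an $f_0$.

Let $\vartheta$ be a smooth cutoff equal to $1$ on $[-a,a]$ and supported in $[-2a,2a]$. Replace $g$ in $W_\lambda$ by $\tilde g=\vartheta(f_0-h)g$. The mean absolute change is at most
$$\sup_{|y|\ge a/2}|\Psi_\lambda(y)|+C\,\mathrm P(|f_1(0)|>a/2),$$
which decays faster than every power of $\lambda$. On the support of $\tilde g$, we have $|\nabla f_0|\ge2a$.

*Mean.* Integrate by parts $j$ times along $\nabla f_0/|\nabla f_0|^2$. Each derivative costs at most a factor $C\Lambda$, so
$$\Big|\int e^{i\omega f_0}\tilde g\Big|\le C(\Lambda/|\omega|)^j .$$
Averaging over $f_1$ multiplies $\hat\Psi_\lambda$ by $e^{-\tau^2\omega^2/2}$. By (12), the conditional mean is $O((\Lambda/\lambda)^j)=O(\lambda^{-\kappa})$.

*Variance.* Let $v(y)$ be the standard deviation of $\Psi_\lambda(y+\tau Z)$, with $Z$ standard normal. For a single step function in place of $\Psi_\lambda$, its integral over $y$ is $C\tau$. Since $\Psi_\lambda$ has bounded total variation, Minkowski's inequality gives $\int v\le C\tau$.

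Consider a cube $Q$ meeting the support of $\tilde g$, whose side $l$ is at most a small constant. Some partial derivative of $f_0$ has constant sign and modulus at least $c$ on $Q\cap\mathcal D$. Integrating in that direction gives
$$\int_Qv(f_0-h)\,\tilde g\le C\tau l^{d-1}.\tag{14}$$
Using cubes of constant side, we get $\int v(f_0-h)\tilde g\le C\tau$.

Gebelein's inequality states that the correlation of functions of two jointly normal variables is at most that of the variables, in absolute value. The conditional variance is thus at most
$$C\iint(1+\Lambda|s-s'|)^{-d-1}\,v(f_0(s)-h)\tilde g(s)\;v(f_0(s')-h)\tilde g(s')\,ds'\,ds .$$
Apply (14) with $l=1/\Lambda$ to the inner integral. The result is at most $C\tau^2\Lambda^{1-d}\asymp\Lambda^{-2\kappa}$. Chebyshev's inequality finishes the proof. ∎

Lemma C.3, (13) and a union bound over $\mathcal X$ complete the proof of Theorem 4.2. ∎

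## D Proof of Theorem 4.3

Fix a candidate with density $g$, and a closed cube $B\subset\mathcal D^\circ$ on which $g\ge c$. Write $p(h)$ for its reliability at threshold $h$. Put $\epsilon=n^{-b}$ and $a=n^{-b/3}$.

**Reduction to estimation.** Given the table, the Bayes label compares the posterior probabilities of $p(h)>\alpha+\epsilon$ and $p(h)<\alpha-\epsilon$. The first is nonincreasing in $\alpha$, and the second is nondecreasing. The label therefore switches at one value $\hat p(h)\in[0,1]$. Its failure probability is measurable, is at most $R_n^h(\alpha,\epsilon)$, and has integral $\mathrm E(|\hat p(h)-p(h)|-\epsilon)_+$ over $\alpha$. Since $\epsilon=a^3$, it suffices to prove
$$\mathrm P\Big(\int_J|\hat p(h)-p(h)|\,dh>a^2\Big)\ge c .\tag{15}$$

**Localized elements of $\mathbb H$.** Let $q(y)=(T_{2m+1}(y)/y)^2$, where $T_{2m+1}$ is the Chebyshev polynomial. On $[-1,1]$, we have $q(y)\le\min\{(2m+1)^2,y^{-2}\}$. Also $q(y)\ge cm^2$ for $|y|\le c/m$. For $z\in B\cap m^{-1}\mathbb Z^d$, define
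$$u_z(s)\propto e^{-|s|^2/L}\prod_iq(s_i-z_i),\qquad\int u_zg=1 .$$
These bounds give a constant $C_4$ such that at least $3/4$ of the mass of $u_zg$ lies within $C_4/m$ of $z$.

The functions $\sigma_f(2/L)^{|\beta|/2}s^\beta e^{-|s|^2/L}/\sqrt{\beta!}$ form an orthonormal basis of $\mathbb H$. The polynomial in $u_z$ has degree $O(m)$ and coefficients at most $C^m$. Hence $\|u_z\|_{\mathbb H}\le e^{Cm\log m}$.

Take $m=\lfloor c_5k\rfloor$, with $c_5=c_5(b)$ so small that these norms are at most $a^{-1/2}$. Lemma A.3 gives
$$f=G+a\sum_z\xi_zu_z .$$
With probability $1-o(1)$, all $|\xi_z|\le m$. In that case, $\|f-G\|_{C^1}\le Cm^{d+1}a^{1/2}=o(1/m)$.

**A slowly rising arc.** Fix a small $\theta>0$. Since $d\ge2$, the interior of $B$ contains a smooth simple arc $\Gamma$ of length $2(|J|+2)/\theta$. Choose a smooth function that rises along $\Gamma$ at rate $\theta/2$, is locally constant in the normal directions, and takes on $\Gamma$ every value within distance $1$ of $J$.

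The space $\mathbb H$ is dense in $C^1(\mathcal D)$, so the prior charges every $C^1$ neighborhood of this function. Thus, for some $K$, the following event has probability at least $c(\theta)>0$:
$$\|G\|_\infty\le K,\qquad G(\Gamma)\supset J,\qquad|\nabla G|\le\theta\ \text{ on a fixed neighborhood of }\Gamma .$$
We condition on such a $G$.

Divide $J$ into $N=\lfloor c_6m/\theta\rfloor$ equal intervals $J_i$. Choose a grid point $z_i$ within $\sqrt d/m$ of a point of $\Gamma$ where $G$ equals the midpoint of $J_i$. Take $c_6$ small, depending only on $C_4$, $d$ and $|J|$. Then, whenever all $|\xi_z|\le m$, the function $f$ maps the ball of radius $C_4/m$ about $z_i$ into the middle half of $J_i$. In particular, the $z_i$ are distinct. We condition also on the other $\xi_z$, assuming that they lie in $[-m,m]$.

Let $\chi_i$ be a continuous function with values in $[0,1]$, supported in $J_i$ and equal to $1$ on its middle half. Put
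$$Z_i=\int\chi_i(h)(1-p(h))\,dh=\int_{\mathcal D}\Big(\int_{-\infty}^{f(s)}\chi_i\Big)g(s)\,ds .$$
The derivative of $Z_i$ in $a\xi_{z_j}$ is $\int\chi_i(f)u_{z_j}g$. The diagonal entries lie in $[3/4,1]$, and the other entries of each column sum to at most $1/4$. By Lemma A.2, the law of $Z$, restricted to the event $\max_i|\xi_{z_i}|\le m$, has density at most $a^{-N}$.

**Counting tables.** Round the moments $\int f^jg_x$, for $j\le k$ and $x\in\mathcal X$, down to multiples of $n^{-3}$. On the restricted event, $|f|\le K+1$. Since $(K+1)^k=n^{o(1)}$, there are at most $n^{4k|\mathcal X|}$ rounded vectors. By Lemma A.1, each of them fixes the law of the table to within $1/n$.

Define $\hat Z$ from $\hat p$ as $Z$ was defined from $p$. For a table drawn from any one fixed law, independently of $Z$, the restricted probability of $\|\hat Z-Z\|_\infty\le a^2$ is at most $(2a)^N$. Summing over the rounded vectors gives the conditional bound
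$$\mathrm P\big(\|\hat Z-Z\|_\infty\le a^2\big)\le o(1)+n^{4k|\mathcal X|}(2a)^N .$$
Choose $\theta$ so small that $Nb/3\ge5k|\mathcal X|$. The right-hand side then tends to zero. Since $\|\hat Z-Z\|_\infty\le\int_J|\hat p-p|$, we obtain (15). ∎
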